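# A short proof that sample Fréchet means of stochastic block models approximate large graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferguson and Meyer state that the $c$ largest adjacency eigenvalues of a large sparse graph can be matched, to any precision, by the sample Fréchet mean of a stochastic block model with $c$ communities. We give an elementary proof based on the intermediate value theorem, the Efron–Stein inequality and the Chernoff bound. The proof assumes that the $c$-th eigenvalue grows faster than $\sqrt{\log n/\log\log n}$. This is automatic whenever the kernel used in the original argument is bounded. Some such assumption is necessary: we show that the statement as printed is false, and that our growth rate has the optimal order.

## 1. Introduction.

The Fréchet mean of a set of graphs minimizes the sum of squared distances to the members of the set. When the distance compares the $c$ largest adjacency eigenvalues, Ferguson and Meyer [1] propose to look for this mean among the Fréchet means of stochastic block models. Their main theorem justifies the search. It concerns graphs $G=G_n$ on $n$ vertices whose density $\rho_n$ and eigenvalues satisfy

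$$n^{-2/3}\ll\rho_n\ll1,\qquad \lambda_1(G)>\dots>\lambda_c(G)\ge0. \tag{1}$$

It asserts that, for large $n$, some block model with $c$ communities has sample Fréchet means that end up within $\epsilon$ of $G$.

Our proof rests on three observations.

1. The graph $G$ is itself a candidate for the Fréchet mean. It is therefore enough to match its eigenvalues in expectation.
2. The expected top eigenvalue of a block is continuous in the edge probability. It can be set to its target without being computed.
3. All blocks but one can be taken almost complete, which makes their spectra easy to control. The remaining block is given the *smallest* target, so its lower eigenvalues need no analysis.

## 2. State of the Art.

The closest work is [1], whose January 2022 arXiv text we follow throughout. A precursor of its theorem appears in [2]. From [1] we keep the use of a block-diagonal kernel and the description of the Fréchet mean as a nearest point.

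The proof in [1] relies on two theorems of Chakrabarty, Chakraborty and Hazra [4]: a central limit theorem for the outlying eigenvalues, and an expansion of their means. Both come from resolvent expansions and high-moment estimates. They concern a fixed bounded kernel of rank $c$, for which $\lambda_1,\dots,\lambda_c$ all have order $n\rho_n$. Condition (1) does not imply this. The expansion also has a term of order one that is omitted in [1] and included in the later paper [3]. For the constant kernel $1$, for instance, the mean of the top eigenvalue is $n\rho_n+1+o(1)$. We use neither theorem.

Bounding the variance of a top eigenvalue by the Efron–Stein inequality is classical [5, Example 3.14]. Lugosi, Mendelson and Zhivotovskiy [6] combined it with eigenvector delocalization to obtain sharp bounds for Erdős–Rényi graphs; see also [7, 8]. We follow that idea, but need only a weak form of delocalization, which we prove directly.

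The scale $\sqrt{\log n/\log\log n}$ is that of the top eigenvalue of a random graph with constant average degree, as determined by Krivelevich and Sudakov [9]. The use of entrywise matrix products in Theorem 2 is adapted from work on the second eigenvalue of regular graphs [10].

## 3. Main Contributions.

Theorem 1 has the conclusion of [1, Theorem 1], with exactly $c$ communities and an arbitrarily small additive error. Its whole proof is Appendix B. It allows repeated eigenvalues and eigenvalues of different orders, and it needs no lower bound on the density.

It adds one growth condition on $\lambda_c$. Two further results, which the proof does not use, account for this condition. Theorem 2 derives it from (1) whenever the kernel constructed in [1] is bounded. Theorem 3 gives counterexamples to the printed statement at every smaller order of growth.

## 4. Notations.

The integer $c\ge1$ is fixed, and asymptotic notation refers to $n\to\infty$. We write $a\ll b$ for $a=o(b)$, and we set

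$$L_n=\sqrt{\log n/\log\log n}.$$

Let $\mathcal G$ be the set of simple graphs on $\{1,\dots,n\}$. The density of a graph is its number of edges divided by $\binom n2$. Its adjacency eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and

$$\sigma_c(G)=(\lambda_1(G),\dots,\lambda_c(G)),\qquad d_{A_c}(G,G')=\|\sigma_c(G)-\sigma_c(G')\|.$$

Norms are Euclidean for vectors and operator norms for matrices. Adjacency of vertices is written $x\sim y$.

### 4.1. Stochastic Block Models

The Erdős–Rényi graph $\mathbb G(m,\pi)$ has $m$ vertices and independent edges of probability $\pi$.

A *canonical kernel with $c$ communities*, $f(x,y;\mathbf p,\mathbf Q,\mathbf s)$, is defined as in [1]. Cut $[0,1]$ into consecutive intervals $I_1,\dots,I_c$ of lengths $s_1\ge\dots\ge s_c>0$, the point $1$ belonging to $I_c$. Then $f=p_i>0$ on $I_i\times I_i$, and $f=q_{ij}=q_{ji}\ge0$ on $I_i\times I_j$ for $i\ne j$, subject to $\rho_nf\le1$. Under the measure $\mu_{\rho_nf}$, the pairs $\{x,y\}$ are joined independently with probabilities $\rho_nf(x/n,y/n)$.

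## 5. The Fréchet mean and sample Fréchet mean

Let $G^{(1)},G^{(2)},\dots$ be independent graphs with law $\mu$. A *sample Fréchet mean* $G^*_{N,\mu}$ is any minimizer over $F\in\mathcal G$ of $\frac1N\sum_{k\le N}d_{A_c}^2(F,G^{(k)})$. A *Fréchet mean of $\mu$* minimizes the expectation of this quantity. Put

$$\Lambda=\sigma_c(\mathcal G),\qquad \bar\lambda_N=\frac1N\sum_{k\le N}\sigma_c(G^{(k)}),\qquad \bar\lambda=\mathbb E\,\sigma_c(G^{(1)}).$$

The sample objective equals $\|\sigma_c(F)-\bar\lambda_N\|^2$ plus a term free of $F$. Together with the strong law of large numbers, this gives

$$\sigma_c(G^*_{N,\mu})\text{ is a point of }\Lambda\text{ nearest to }\bar\lambda_N,\qquad \bar\lambda_N\to\bar\lambda\quad\text{a.s.} \tag{2}$$

Since $\Lambda$ is finite, almost surely $\sigma_c(G^*_{N,\mu})$ is a point of $\Lambda$ nearest to $\bar\lambda$ for all large $N$. Under the convention of [1] that the Fréchet mean of $\mu$ is unique, this sequence is eventually constant, and the upper and lower limits below are limits. Our statements hold for every choice of minimizers.

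## 6. Approximation of the sample Fréchet mean.

Let $G=G_n\in\mathcal G$ have density $\rho_n$, and suppose that

$$\rho_n\to0,\qquad \lambda_c(G)\gg L_n. \tag{3}$$

**Theorem 1 (Approximation by a block model).** *For every $\epsilon>0$ there is $n_1$ such that, for each $n>n_1$, some canonical kernel $f$ with $c$ communities satisfies*

$$\limsup_{N\to\infty}d_{A_c}\big(G,G^*_{N,\mu_{\rho_nf}}\big)<\epsilon\quad\text{a.s.}$$

*Proof.* See Appendix B.

Taking $G$ to be the mean of a data set gives the counterpart of [1, Corollary 1].

**Corollary 1 (Data sets).** *If the sample Fréchet means of a sequence of data sets satisfy (3), then the conclusion of Theorem 1 holds with these means in place of $G$.*

We next compare (3) with (1). The kernel constructed in [1] takes the values $\lambda_i(G)/(n\rho_ns_i)$. It stays bounded only if $\lambda_1(G)=O(n\rho_n)$, and a weaker bound already implies (3).

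**Theorem 2 (The growth condition is automatic for bounded kernels).** *If (1) holds and $\lambda_1(G)\ll n\rho_n^{2/3}$, then $\lambda_c(G)\ge(\frac34-o(1))(n\rho_n)^{1/3}$. In particular, (3) holds.*

*Proof.* See Appendix C.

Condition (1) alone is not sufficient. Let $c=2$, and let $j_n$ be any integers with $25\le j_n\ll L_n^2$.

**Theorem 3 (The growth condition has the optimal order).** *There are graphs $G_n$ satisfying (1), with $\lambda_2(G_n)=\sqrt{j_n}$, such that for all large $n$ and every canonical kernel $f$ with two communities,*

$$\liminf_{N\to\infty}d_{A_2}\big(G_n,G^*_{N,\mu_{\rho_nf}}\big)\ge\tfrac14\quad\text{a.s.}$$

*Proof.* See Appendix D.

**Remark 1.** Our construction chooses the community sizes, as the theorem permits. If also $\lambda_c(G)^2\gg\lambda_1(G)\log n$, then any fixed geometry $\mathbf s$ can be prescribed instead. This includes the case where (1) holds and all $c$ eigenvalues have order $n\rho_n$. The modification is given at the end of Appendix B.

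## 7. Conclusion.

Approximation by Fréchet means of block models requires neither the limiting law of the eigenvalues nor a formula for their means. It holds for all graphs of vanishing density with $\lambda_c\gg L_n$, and it can fail when $\lambda_c\ll L_n$. We do not decide the borderline case $\lambda_c\asymp L_n$.

## Appendix

Appendix A lists the standard tools, and Appendix B proves Theorem 1. Appendices C and D concern only its hypothesis.

## Appendix A. Classic Results

**Efron–Stein inequality** [5, Theorem 3.1]. Let $X$ be a square-integrable function of finitely many independent variables, and let $X^{(e)}$ be its value after the variable $e$ is resampled independently. Then

$$\operatorname{Var}X\le\sum_e\mathbb E\,(X-X^{(e)})_+^2 .$$

**Chernoff bound** [5, Chapter 2]. If $Y$ is a sum of independent Bernoulli variables and $y>0$, then

$$\mathbb P(Y\ge y)\le(e\,\mathbb EY/y)^y .$$

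**Perron–Frobenius bound.** A symmetric matrix $B$ with nonnegative entries has a nonnegative eigenvector for $\lambda_1(B)=\|B\|$. Pairing with this eigenvector shows that $\lambda_1(B)\le t$ whenever $Bw\le tw$ entrywise for some positive vector $w$. In particular, $\|B\|$ is at most the largest row sum.

## Appendix B. Proof of Theorem 1

The proof has four steps.

1. Build $c$ disjoint blocks whose top eigenvalues have exactly the desired means.
2. Show that these top eigenvalues have vanishing variance.
3. Show that the other eigenvalues of the small blocks lie below every target.
4. Compare the sample Fréchet mean with $G$.

Write $t_i=\lambda_i(G)$ and $t=t_c$, and take $n$ large. The squared eigenvalues of a graph sum to twice its number of edges, so $t_1\le n\sqrt{\rho_n}=o(n)$. By (3) we have $t^2\log t\gg\log n$. Hence, for all fixed $C,\delta>0$,

$$(C/t)^{\delta t^2}=o(n^{-2}). \tag{4}$$

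### Step 1: Choosing the blocks

Let $m_i=\lceil t_i\rceil+1$ for $i<c$, and let $m_c=n-\sum_{i<c}m_i=n-o(n)$. The function $\pi\mapsto\mathbb E\lambda_1(\mathbb G(m_i,\pi))$ is a polynomial. It equals $0$ at $\pi=0$ and $m_i-1\ge t_i$ at $\pi=1$. So it equals $t_i$ at some $\pi_i\in(0,1]$.

Let $H$ be the disjoint union of independent graphs $H_i=\mathbb G(m_i,\pi_i)$, and put $X_i=\lambda_1(H_i)$. By construction, $\mathbb EX_i=t_i$.

The law $\mu$ of $H$ comes from a canonical kernel. List the blocks in the order $c,1,\dots,c-1$, so that their sizes are non-increasing. Cut $[0,1]$ at the points $(S+\frac12)/n$, where $S$ runs over the first $c-1$ partial sums of the sizes. Give $f$ the value $\pi_i/\rho_n$ on the diagonal block of $H_i$, and take $\mathbf Q=0$.

Now $X_i$ is at least the average degree of $H_i$, and $X_i^2$ is at most twice its number of edges. Taking expectations gives

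$$(m_i-1)\pi_i\le t_i,\qquad t_i^2\le m_i(m_i-1)\pi_i. \tag{5}$$

For $i<c$ we have $t_i^2\ge(m_i-2)^2\ge(m_i-1)(m_i-3)$, and therefore

$$1-\pi_i\le3/m_i\qquad(i<c). \tag{6}$$

### Step 2: The top eigenvalue of each block concentrates

Let $X$ be the top eigenvalue of $\mathbb G(m,\pi)$. Let $\Delta$ be its maximum degree, and $D$ the largest number of common neighbours of two distinct vertices.

**Lemma 1.** *With the minimum read as $1$ when $X=0$,*

$$\operatorname{Var}X\le2(1-\pi)\,\mathbb E\min\Big\{1,\frac{\Delta(1+D)}{X^2}\Big\}.$$

*Proof.* Let $A$ be the adjacency matrix and $v$ a nonnegative unit eigenvector for $X$. Resampling the pair $\{x,y\}$ can lower $X$ only by deleting an edge. An existing edge is deleted with probability $1-\pi$, and the test vector $v$ shows that $X$ then drops by at most $2v_xv_y$. By the Efron–Stein inequality,

$$\operatorname{Var}X\le2(1-\pi)\,\mathbb E\sum_xv_x^2\sum_{y\sim x}v_y^2 .$$

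The inner sum is at most $1$. For the other bound, let $A_x$ consist of the rows of $A$ indexed by the neighbours of $x$. The matrix $A_xA_x^T$ has at most $\Delta$ rows. Its diagonal entries are at most $\Delta$ and its other entries are at most $D$. Hence

$$X^2\sum_{y\sim x}v_y^2=\|A_xv\|^2\le\|A_xA_x^T\|\le\Delta(1+D).\qquad\square$$

For $i<c$, Lemma 1 and (6) give $\operatorname{Var}X_i\le6/m_i\to0$.

Consider $H_c$. By (5), each degree is binomial with mean at most $t$, and each number of common neighbours is binomial with mean $O(t^2/n)$. Fix $\delta>0$, and apply the Chernoff bound with a union bound.

- If $t\le n^{1/4}$, then $\mathbb P(\Delta\ge\delta t^2)\le n\,(e/(\delta t))^{\delta t^2}\to0$ by (4), and $\mathbb P(D\ge5)\le n^2\,O(n^{-5/2})\to0$.
- If $t>n^{1/4}$, then $\mathbb P(\Delta\ge3t)\le n\,(e/3)^{3t}\to0$, and $\mathbb P(D\ge\delta t)\le n^2\,2^{-\delta t}\to0$ because $t=o(n)$.

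In both cases $\Delta(1+D)\le5\delta t^2$ with probability $1-o(1)$. Lemma 1 also gives $\operatorname{Var}X_c\le2$, so $X_c\ge t/2$ with probability $1-o(1)$. A second use of the lemma yields $\operatorname{Var}X_c\le40\delta+o(1)$. Since $\delta$ is arbitrary, $\operatorname{Var}X_c\to0$. Thus $\eta=\max_i|X_i-t_i|$ satisfies

$$\mathbb E\eta\le\sum_{i=1}^c\sqrt{\operatorname{Var}X_i}\longrightarrow0. \tag{7}$$

### Step 3: The small blocks have no other large eigenvalue

**Lemma 2.** *For $i<c$, we have $\mathbb P(\lambda_2(H_i)>t)=o(1/n)$.*

*Proof.* The adjacency matrix of $H_i$ is $J-I-B$, where $J$ is the all-ones matrix and $B$ is the adjacency matrix of the complement of $H_i$. Since $J$ has rank one, $\lambda_2(H_i)\le\|B\|$.

We now work in the complement. Let $d_x$ be the degree of $x$, and let $Y_x$ count the edges that avoid $x$ and contain a neighbour of $x$. Given the neighbours of $x$, the variable $Y_x$ is binomial with mean at most $3d_x$, by (6). The Chernoff bound and (4) give

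$$\mathbb P\big(Y_x\ge t(t+d_x)/8\big)\le(24e/t)^{t^2/8}=o(n^{-2}).$$

So, with probability $1-o(1/n)$, we have $Y_x<t(t+d_x)/8$ for every $x$. On this event, since $t\ge4$, the positive vector $w_x=t+2d_x$ satisfies

$$(Bw)_x=td_x+2\sum_{y\sim x}d_y\le td_x+2d_x+4Y_x\le t(t+2d_x)=tw_x .$$

Hence $\|B\|\le t$. $\square$

### Step 4: From the blocks to the Fréchet mean

The spectrum of $H$ is the union of the spectra of its blocks. Suppose that $\lambda_2(H_i)\le t$ for all $i<c$. Every eigenvalue of $H_c$ is at most $X_c\le t+\eta$. So, for each $i\le c$, the only eigenvalues of $H$ that can exceed $t_i+\eta$ are $X_1,\dots,X_{i-1}$. On the other hand, $X_1,\dots,X_i$ are all at least $t_i-\eta$. It follows that $|\lambda_i(H)-t_i|\le\eta$.

By Lemma 2 the supposition fails with probability $o(1/n)$, and $|\lambda_i(H)-t_i|\le2n$ always. With (7), we obtain

$$\|\bar\lambda-\sigma_c(G)\|\le\mathbb E\|\sigma_c(H)-\sigma_c(G)\|\longrightarrow0 .$$

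Finally, $\sigma_c(G)\in\Lambda$. By (2), $\sigma_c(G^*_{N,\mu})$ is at least as close to $\bar\lambda_N$ as $\sigma_c(G)$ is. The triangle inequality gives $d_{A_c}(G,G^*_{N,\mu})\le2\|\bar\lambda_N-\sigma_c(G)\|$. Therefore, almost surely,

$$\limsup_{N\to\infty}d_{A_c}(G,G^*_{N,\mu})\le2\|\bar\lambda-\sigma_c(G)\|,$$

which is less than $\epsilon$ for large $n$. This proves Theorem 1. $\square$

**Proof of Remark 1.** Use the block sizes $m_i=s_in+O(1)$ determined by $\mathbf s$, and choose $\pi_i$ as in Step 1. The argument for $H_c$ in Step 2 applies to every block, with $t_i$ in place of $t$.

To replace Step 3, use the matrix Bernstein inequality [11, Theorem 1.4]. For the adjacency matrix $A$ of $\mathbb G(m,\pi)$ it reads

$$\mathbb P\big(\lambda_1(A-\mathbb EA)\ge t\big)\le m\exp\Big(-\frac{t^2}{2(m-1)\pi+2t/3}\Big).$$

Since $\lambda_2(\mathbb EA)\le0$, this and (5) give $\mathbb P(\lambda_2(H_i)>t)\le ne^{-t^2/(3t_1)}=o(1/n)$. Step 4 is unchanged. $\square$

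## Appendix C. Proof of Theorem 2

Let $A$ be the adjacency matrix of $G$, with orthonormal eigenvectors $v_i$. Set

$$P=\sum_{i<c}\lambda_iv_iv_i^T,\qquad Z=\lambda_cI+P-A .$$

Both matrices are positive semidefinite, because $\lambda_c\ge0$.

Let $U=\{x:P_{xx}>1/4\}$. Then $|U|\le4\operatorname{tr}P\le4c\lambda_1$. The number of edges meeting $U$ is at most

$$\mathbf 1_U^TA\mathbf 1\le\lambda_1\sqrt{4c\lambda_1n}=o(n^2\rho_n).$$

For $x,y\notin U$ we have $|P_{xy}|\le1/4$. Hence $Z_{xx}\le\lambda_c+1/4$, while $Z_{xy}\le-3/4$ on edges and $Z_{xy}^3\le P_{xy}^2$ on non-edges. Also $\sum_{x,y}P_{xy}^2\le c\lambda_1^2=o(n^2\rho_n)$.

By the Schur product theorem, entrywise products of positive semidefinite matrices are positive semidefinite. Applied to the entrywise cube of $Z$, this gives

$$0\le\sum_{x,y\notin U}Z_{xy}^3\le n\big(\lambda_c+\tfrac14\big)^3-\big(\tfrac{27}{64}-o(1)\big)n^2\rho_n .$$

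The stated bound follows, and $(n\rho_n)^{1/3}\gg n^{1/9}\gg L_n$. $\square$

## Appendix D. Proof of Theorem 3

We show that a two-community model with a large first eigenvalue and a small second eigenvalue is nearly deterministic. Its expected first eigenvalue must then avoid certain intervals, and we place $\lambda_1(G_n)$ in one of them.

We use a standard perturbation bound of Temple type. Let $R$ and $W$ be symmetric, with $\ell=\lambda_1(R)>0\ge\lambda_2(R)$, and let $u$ be a unit top eigenvector of $R$. Then

$$0\le\lambda_1(R+W)-\ell-u^TWu\le\|W\|^2/\ell. \tag{8}$$

The lower bound comes from testing with $u$. For the upper bound, a unit vector $x$ at angle $\theta\in[0,\pi]$ from $u$ satisfies $x^TRx\le\ell-\ell\sin^2\theta$ and

$$x^TWx-u^TWu=(x+u)^TW(x-u)\le2\|W\|\sin\theta.$$

Add these and maximize over $\sin\theta$.

A complete multipartite graph, with or without extra isolated vertices, has $\lambda_2\le0$. Indeed, its adjacency matrix is a rank-one matrix minus a positive semidefinite one.

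### Step 1: Constructing the graphs

Put $M=n^{3/4}$. Let $\mathcal R\subset\mathcal G$ consist of the graphs with a vertex partition $V_1,V_2$, where $|V_1|\ge|V_2|$, such that:

- $V_1$ is an independent set;
- $V_2$ is an independent set or a clique;
- either all or none of the edges between $V_1$ and $V_2$ are present.

These graphs have $\lambda_2\le0$. Without cross edges, $\lambda_1$ is an integer. With them, $\lambda_1\ge\sqrt{n|V_2|/2}$, so $\lambda_1\le2M$ forces $|V_2|\le8\sqrt n$. Thus $\lambda_1$ takes only $O(\sqrt n)$ non-integer values in $[0,2M]$ on $\mathcal R$. Since $\sqrt n\ll M$, there is a multiple $m$ of $4$ in $[M,2M]$ with

$$\lambda_1(R)\notin(m-2,m-1)\quad\text{for all }R\in\mathcal R. \tag{9}$$

For $0\le b\le m/2$ and $1\le j\le2j_n$, let $F(b,j)\in\mathcal G$ be the disjoint union of $K_m$ with $b$ disjoint edges removed, a star with $j$ edges, and isolated vertices. The first piece is complete multipartite. Applying (8) to $K_m$ gives

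$$\sigma_2(F(b,j))=\big(m-1-2b/m+O(1/m),\ \sqrt j\,\big). \tag{10}$$

Take $G_n=F(m/4,j_n)$. Its density has order $n^{-1/2}$, and

$$z=\sigma_2(G_n)=\big(m-\tfrac32+o(1),\ \sqrt{j_n}\,\big).$$

So (1) holds.

### Step 2: Locating the expected spectrum

From $4$ onward, consecutive square roots of integers differ by less than $1/8$. By (10), for large $n$ every point within $1/2$ of $z$ is at distance less than $1/10$ from $\Lambda$.

Suppose the conclusion fails for infinitely many $n$. We restrict to those $n$ and choose an offending model for each. By Section 5, some point $y\in\Lambda$ nearest to $\bar\lambda$ satisfies $\|y-z\|<1/4$.

The point $y$ is also nearest in $\Lambda$ to every point of the segment from $y$ to $\bar\lambda$. If this segment had length at least $1/10$, its point at distance $1/10$ from $y$ would contradict the first paragraph. Hence $\|\bar\lambda-z\|<0.35$. The adjacency matrix $A$ of the model therefore satisfies

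$$m-1.9\le\mathbb E\lambda_1(A)\le m-1.1,\qquad\mathbb E\lambda_2(A)=o(L_n). \tag{11}$$

### Step 3: The edge probabilities are nearly zero or one

Let $V_1,V_2$ be the communities, with $|V_1|\ge|V_2|$. Let $\pi_{ab}$ be the edge probabilities, and put $r_{ab}=\min(\pi_{ab},1-\pi_{ab})$.

**Lemma 3.** *Let $a,b\in\{1,2\}$, possibly equal. Along any subsequence on which $|V_a|,|V_b|\ge n^{1/3}$, we have $r_{ab}|V_b|\to0$.*

*Proof.* Otherwise $r_{ab}|V_b|\ge5\delta$ along a further subsequence, for a fixed $\delta>0$. Choose four disjoint sets: $U_1,U_2\subset V_a$ of size $\lfloor|V_a|/4\rfloor$, and $T_1,T_2\subset V_b$ of size $h=\lfloor|V_b|/4\rfloor$. Let $k=\lfloor L_n^2/4\rfloor$.

Call $x\in U_i$ *mixed* if it has at least $k$ neighbours and $k$ non-neighbours in $T_i$. Since $\delta/h\le r_{ab}\le1/2$, this has probability at least

$$\mathbb P\big(\mathrm{Bin}(h,\delta/h)=k\big)-\mathbb P\big(\mathrm{Bin}(h,\tfrac12)>h-k\big)\ge(\delta/k)^k(1-\delta/h)^h-h^k2^{-h}=n^{-1/4+o(1)} .$$

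These events are independent for different $x$, and $|U_i|\ge n^{1/3}/5$. So with probability $1-o(1)$ there are mixed vertices $x_1\in U_1$ and $x_2\in U_2$.

Condition on such an outcome of the pairs between $U_1$ and $T_1$ and between $U_2$ and $T_2$. Define $w_i$ to be $1/\sqrt2$ at $x_i$, to be $1/(2\sqrt k)$ on $k$ of its neighbours in $T_i$, to be $-1/(2\sqrt k)$ on $k$ of its non-neighbours in $T_i$, and to vanish elsewhere. The vectors $w_1,w_2$ are orthonormal, and $w_i$ sums to zero on $T_i$.

Conditionally, $w_i^TAw_i$ has mean $\sqrt{k/2}-\pi_{bb}/2$, and $w_1^TAw_2$ has mean $\pi_{aa}/2$. Each has variance at most $1$, by independence of the remaining pairs. Thus the $2\times2$ matrix $(w_i^TAw_j)$ differs from $\sqrt{k/2}\,I$ by $O(1)$ in expected norm. By interlacing, the conditional mean of $\lambda_2(A)$ is at least $\sqrt{k/2}-O(1)$.

Every graph on at least two vertices has $\lambda_2\ge-1$. Hence $\mathbb E\lambda_2(A)\ge(1-o(1))L_n/\sqrt8$, contradicting (11). $\square$

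### Step 4: Rounding the model

Lemma 3 gives $r_{11}=o(1/n)$. Since $(|V_1|-1)\pi_{11}\le\mathbb E\lambda_1(A)=o(n)$, we have $\pi_{11}=r_{11}$.

If $|V_2|<n^{1/3}$, the expected number of edges is then $O(n^{4/3})$. This gives $\mathbb E\lambda_1(A)=O(n^{2/3})$, which contradicts (11) for large $n$. So Lemma 3 applies to all pairs $a,b$.

Round each $\pi_{ab}$ to the nearer of $0$ and $1$. The result is a graph in $\mathcal R$, with adjacency matrix $R$. Let $W=A-R$. In each row of $W$, the number of nonzero entries is a sum of independent Bernoulli variables with total mean $o(1)$.

Bounding norms by absolute row sums, we get $\|\mathbb EW\|=o(1)$. The Chernoff bound likewise gives $\mathbb P(\|W\|>\log n)=o(n^{-2})$, so $\mathbb E\|W\|^2=O(\log^2n)$. In particular, $\lambda_1(R)\ge\mathbb E\lambda_1(A)-\mathbb E\|W\|\ge M/2$. Taking expectations in (8) now yields

$$\mathbb E\lambda_1(A)=\lambda_1(R)+o(1).$$

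This is incompatible with (9) and (11). $\square$

## References

[1] D. Ferguson and F. G. Meyer, *Theoretical analysis and computation of the sample Fréchet mean for sets of large graphs based on spectral information*, arXiv:2201.05923 (2022).

[2] D. Ferguson and F. G. Meyer, *Approximate Fréchet mean for data sets of sparse graphs*, arXiv:2105.04062 (2021).

[3] D. Ferguson and F. G. Meyer, *Probability density estimation for sets of large graphs with respect to spectral information using stochastic block models*, arXiv:2207.02168 (2022).

[4] A. Chakrabarty, S. Chakraborty and R. S. Hazra, *Eigenvalues outside the bulk of inhomogeneous Erdős–Rényi random graphs*, J. Stat. Phys. (2020); arXiv:1911.08244.

[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[6] G. Lugosi, S. Mendelson and N. Zhivotovskiy, *Concentration of the spectral norm of Erdős–Rényi random graphs*, arXiv:1801.02157 (2018).

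[7] L. Lei, *Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices*, arXiv:1909.04798 (2019).

[8] A. Basak, *Upper tail of the spectral radius of sparse Erdős–Rényi graphs*, arXiv:2109.06242 (2021).

[9] M. Krivelevich and B. Sudakov, *The largest eigenvalue of sparse random graphs*, Combin. Probab. Comput. 12 (2003), 61–72.

[10] I. Balla, E. Räty, B. Sudakov and I. Tomon, *Note on the second eigenvalue of regular graphs*, arXiv:2311.07629 (2023).

[11] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012), 389–434.
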